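# How Many Historical Descent Directions Are Needed? Sharp Memory Thresholds for Communication-Efficient Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithms `ProjFL` and `ProjFL+EF` of Descours, Deroose and Ramon project each local gradient onto the average of the last $K$ descent directions and compress the remainder. Their known guarantees do not depend on $K$, and contain an error floor caused by data heterogeneity. We show that this floor disappears at a sharp value of $K$.

For unbiased compressors of relative variance $\omega$, the worst-case floor of `ProjFL` at small learning rates is proportional to $(\omega-K)_+$, with an exact constant. For $\delta$-contractive compressors, the floor of `ProjFL+EF` scales as $(K_\delta^2-K^2)_+$, where $K_\delta=2\sqrt{1-\delta}/(1-\sqrt{1-\delta})$. Above these thresholds, both algorithms converge linearly on strongly convex problems with exact gradients. Below them, a single instance defeats every constant learning rate. With stochastic gradients and $K=\lceil 8/\delta\rceil$, `ProjFL+EF` improves the factor $\delta^{-2}$ in the complexity of `EControl` to $\delta^{-1/2}$.

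## 1 Introduction

In Federated Learning (FL), $M$ clients and a server solve

$$\text{Minimize } f(w)=\frac1M\sum_{i=1}^M f_i(w)\ \text{ over }\ \mathbb R^d .$$

Compressing the local gradients saves communication, but it interacts badly with heterogeneous data. At a minimizer $w^*$, the quantity

$$\zeta^2=\frac1M\sum_{i=1}^M\|\nabla f_i(w^*)\|^2$$

is usually positive. Compression errors then persist, and the iterates stall at a distance from $w^*$.

In `ProjFL` and `ProjFL+EF` [1], each client shares with the server the average of its last $K$ descent directions. One scalar conveys the component of the gradient along this average, and only the orthogonal component is compressed. The analysis in [1] uses only that the orthogonal component is no longer than the gradient. Its bounds are therefore the same for every $K$, and the same as without projection.

We ask what the history achieves: *how many past directions must be averaged for the projection to remove the effect of heterogeneity?*

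### 1.1 Main Contributions

- **Threshold for `ProjFL`:** As the learning rate $\eta$ tends to $0$, the worst-case floor is $\frac{\eta\zeta^2}{2M}(\omega-K)_++o(\eta)$ (Theorems 1 and 2). Each stored direction cancels exactly one unit of compression variance.
- **Threshold for `ProjFL+EF`:** The worst-case floor is $L\eta^2\zeta^2(K_\delta^2-K^2)_+$, up to absolute constants and $o(\eta^2)$ (Theorems 3 and 4).
- **Improved rates:** With $K=\lceil8/\delta\rceil$, `ProjFL+EF` needs neither a heterogeneity bound nor large batches (Theorem 5). It attains the strongly convex rate of `EC-Ideal` [9], a method that is given the vectors $\nabla f_i(w^*)$ in advance.
- **Random sparsification:** In high dimension, Rand-$k$ exhibits the first obstruction exactly, and the second for $K$ up to a constant fraction of $K_\delta$ (Proposition 6).

**Outline.** Section 2 gives the setting and earlier work, and Section 3 recalls the algorithms. The results are stated in Section 4 and discussed in Section 5. All proofs are in the appendices.

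## 2 Setting and State of the Art

### 2.1 Compressors

We consider the two classes of compressors used in [1].

- **H1 (unbiased).** For all $x$, $\mathbb E\,\mathcal C(x)=x$ and $\mathbb E\|\mathcal C(x)-x\|^2\le\omega\|x\|^2$, with $\omega>0$. We write $\beta=1+\omega$.
- **H1′ (contractive).** For all $x$, $\mathbb E\|\mathcal C(x)-x\|^2\le(1-\delta)\|x\|^2$, with $0<\delta<1$.

Rand-$k$ keeps $k$ uniformly chosen coordinates and satisfies H1′ with $\delta=k/d$. After scaling by $d/k$, it satisfies H1 with $\omega=d/k-1$. Under H1′ we set

$$\rho=\sqrt{1-\delta},\qquad K_\delta=\frac{2\rho}{1-\rho}\le\frac4\delta .$$

### 2.2 Algorithm Design

The closest precursor of [1] is the least-squares gradient predictor of Edin et al. [2]. Its guarantee also assumes bounded gradient dissimilarity and contains a floor. For unbiased compressors, `DIANA` [3, 4] removes the floor by subtracting an exponential average with memory of order $1+\omega$. Above the threshold, Theorem 1 is a sliding-window counterpart of that result. What is new there is the exact threshold and the law of the floor below it.

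For contractive compressors, classical Error Feedback (EF) has a floor bounded by a multiple of $L\eta^2\zeta^2/\delta^2$ [5, 6], and it can cycle on heterogeneous problems [13]. One remedy adds a second, unbiased compressor [6, 7]. Another is `EF21` [8], which needs large batches when gradients are stochastic.

`EControl` [9] avoids both requirements. For $\mu$-strongly convex $f$, it reaches accuracy $\varepsilon$ in

$$\tilde O\Big(\frac{\sigma^2}{\mu M\varepsilon}+\frac{\sqrt L\,\sigma}{\mu\,\delta^{2}\sqrt\varepsilon}+\frac{\tilde L}{\mu\delta}\Big)\tag{1}$$

iterations, in the notation of Section 4. To our knowledge, this is the best published stochastic dependence for convex methods that use one contractive message and one sample per iteration, with no heterogeneity bound. The accelerated method of [10] has the same factor $\delta^{-2}$. Near-optimal rates are known with many messages per update, large batches and bounded dissimilarity [12].

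Instability of linear prediction combined with EF was observed experimentally in [14] and in [9, Appendix C]. We know of no earlier result that locates a threshold in the window length.

## 3 The Two Algorithms

At iteration $t\ge0$, client $i$ computes a stochastic gradient $g_t^i$ at $w_t$ and forms

$$\bar{\mathsf D}_t^i=\frac1K\sum_{k=1}^K\mathsf D_{t-k}^i,\qquad r_t^i=P_t^i g_t^i .$$

Here $P_t^i$ is the orthogonal projector onto $(\bar{\mathsf D}_t^i)^\perp$, which is the identity if $\bar{\mathsf D}_t^i=0$. Unless stated otherwise, $\mathsf D_s^i=0$ for $s<0$. The server performs $w_{t+1}=w_t-\frac\eta M\sum_i\mathsf D_t^i$, starting from a deterministic $w_0$.

### 3.1 `ProjFL`

$$\mathsf D_t^i=(g_t^i-r_t^i)+\mathcal C(r_t^i).$$

### 3.2 `ProjFL+EF`

Starting from $e_0^i=0$,

$$u_t^i=r_t^i+e_t^i,\qquad \mathsf D_t^i=(g_t^i-r_t^i)+\mathcal C(u_t^i),\qquad e_{t+1}^i=u_t^i-\mathcal C(u_t^i).$$

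In particular,

$$\mathsf D_t^i=g_t^i+e_t^i-e_{t+1}^i.\tag{2}$$

These are the algorithms of [1]. The normalization of $\bar{\mathsf D}_t^i$ for $t<K$ does not affect the projection. In `ProjFL+EF` we have divided $\mathsf D$ and $e$ by $\eta$. This replaces $\mathcal C$ by $x\mapsto\mathcal C(\eta x)/\eta$, which preserves H1′ and leaves the compressors of our lower bounds unchanged.

## 4 Theoretical convergence results

We use the following assumptions.

- **H2.** $g_t^i=\nabla f_i(w_t)+\xi_t^i$. Given the past, the $\xi_t^i$ are centered, independent across clients, and have second moment at most $\sigma^2$. Each call to $\mathcal C$ uses fresh independent randomness.
- **H3.** Each $f_i$ is convex and $L$-smooth. The function $f$ has a minimizer $w^*$ and is $\mu$-strongly convex for some $\mu\ge0$.

No bound on gradient dissimilarity is assumed. For convex $f$, we put $R_0=\|w_0-w^*\|$ and measure the error by

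$$\mathcal G(w)=\langle\nabla f(w),w-w^*\rangle\ \ge\ \max\{f(w)-f^*,\ \mu\|w-w^*\|^2\}.$$

All our hard instances satisfy $\mathcal G=2(f-f^*)$, so upper and lower bounds both transfer to function values.

Given $\nu\in[0,1)$, the output $w^{\rm out}$ equals $w_t$ with probability $\theta_t\propto(1-\nu)^{-t}$, for $0\le t\le T$. Thus

$$\theta_0\le\min\Big\{\frac1{T+1},\ (1-\nu)^T\Big\},$$

and one bound covers both the convex and the strongly convex case.

**Definition (worst-case floor).** Fix $M,L,\zeta,K$, and either $\omega$ or $\delta$. We let $\mathsf F(\eta)$ be the supremum of

$$\limsup_{T\to\infty}\frac1{T+1}\sum_{t=0}^T\mathbb E\,\mathcal G(w_t)$$

over all dimensions, starting points, admissible compressors and problems satisfying H3, with $\sigma=0$.

### 4.1 On `ProjFL`

**Theorem 1.** *Assume H1, H2 and H3. Let $0<\gamma\le\frac12$, and let $\eta>0$ satisfy*

$$\eta L\Big(1+\frac{12\omega}{\gamma^2M}\Big)\le\gamma,\qquad \eta\mu K\le\frac12 .$$

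*Then, with $\nu=\gamma\eta\mu$,*

$$\mathbb E\,\mathcal G(w^{\rm out})\le\theta_0\Big(\frac{R_0^2}\eta+\frac{K\zeta^2}L\Big)+\frac{\eta\zeta^2}{2(1-\gamma)M}\big((1+\gamma)^3\omega-K\big)_++\frac{2\eta\beta\sigma^2}{\gamma M}.$$

**Theorem 2.** *Let $M\ge3$ and $L,\zeta>0$.*

1. *If $K<\omega$, there exist a compressor satisfying H1 and a problem satisfying H3, with $d=K+2$, $\mu\ge L/3$ and $\sigma=0$, such that for every $\eta>0$ and every $w_0$,*
$$\liminf_{t\to\infty}\mathbb E\,\mathcal G(w_t)\ge\frac{\eta\zeta^2}{2M}(\omega-K).$$
2. *For every $K\ge1$,*
$$\lim_{\eta\to0}\frac{\mathsf F(\eta)}\eta=\frac{\zeta^2}{2M}(\omega-K)_+ .$$

**Remark 1.** If $K>\omega$, a small enough $\gamma$ cancels the middle term in Theorem 1. If also $\sigma=0$, dividing by $\theta_T$ gives the last-iterate bound

$$\mathbb E\,\mathcal G(w_T)\le(1-\gamma\eta\mu)^T\big(R_0^2/\eta+K\zeta^2/L\big).$$

For $K\ge2\omega$ one may take $\gamma=1/4$.

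### 4.2 On `ProjFL+EF`

**Theorem 3.** *Assume H1′, H2 and H3. Let $0<\gamma\le\frac12$, and suppose that*

$$0<\eta\le\frac{\gamma}{23L(1+K_\delta)},\qquad\eta\mu K\le\gamma^2,\qquad T\ge\frac{2K}{\gamma^2}.$$

*Then, with $\nu=\eta\mu/2$,*

$$\mathbb E\,\mathcal G(w^{\rm out})\le\theta_0\Big(\frac{2R_0^2}\eta+\frac{K\zeta^2}L\Big)+3L\eta^2\zeta^2\big((1+\gamma)^5K_\delta^2-K^2\big)_++\frac{2\eta\sigma^2}M+\frac{33L\eta^2K_\delta\sigma^2}{\gamma^2}.$$

As in Remark 1, this gives linear convergence of the last iterate when $K>K_\delta$, $\mu>0$ and $\sigma=0$.

**Theorem 4.** *Let $M\ge3$ and $L,\zeta>0$.*

1. *If $K<K_\delta$, there exist a deterministic, positively homogeneous compressor satisfying H1′ and a problem satisfying H3, with $d=3$, $\mu\ge L/3$ and $\sigma=0$, such that for every $\eta>0$ and every $w_0$,*
$$\limsup_{T\to\infty}\frac1{T+1}\sum_{t=0}^T\mathcal G(w_t)\ge\frac{L\eta^2\zeta^2\,(K_\delta^2-K^2)}{72\,(1+\eta LK_\delta)^2}.$$
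2. *For every $K\ge1$,*
$$\frac1{72}(K_\delta^2-K^2)_+\le\liminf_{\eta\to0}\frac{\mathsf F(\eta)}{L\eta^2\zeta^2}\le\limsup_{\eta\to0}\frac{\mathsf F(\eta)}{L\eta^2\zeta^2}\le3(K_\delta^2-K^2)_+ .$$

Well above the threshold, convexity of the local objectives is unnecessary. The next theorem also allows a warm start $\mathsf D_s^i=d^i$ for $s<0$, and we put

$$\zeta_0^2=\frac1M\sum_i\mathbb E\|\nabla f_i(w_0)-d^i\|^2 .$$

The algorithm of [1] has $d^i=0$. `EControl` starts from one uncompressed stochastic gradient, and the same choice here gives $\zeta_0\le\sigma$.

**Theorem 5.** *Assume H1′ and H2. Suppose that $f$ is $L$-smooth and that, for some $\tilde L\ge L$ and all $x,y$,*

$$\frac1M\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le\tilde L^2\|x-y\|^2 .$$

*Let $K\ge8/\delta$ and $0<\eta\le1/(9\tilde LK)$.*

1. *If $f$ is $\mu$-strongly convex with $\mu\ge0$ and has a minimizer, then with $\nu=\eta\mu/2$,*
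$$\mathbb E f(w^{\rm out})-f^*\le\frac{2\theta_0R_0^2}\eta+\frac{2\eta\sigma^2}M+63L\eta^2K\big(\sigma^2+\theta_0K^2\zeta_0^2\big).$$
2. *If $f^*=\inf f$ is finite, then with $\nu=0$,*
$$\mathbb E\|\nabla f(w^{\rm out})\|^2\le\frac{5(f(w_0)-f^*)}{\eta(T+1)}+\frac{3\eta L\sigma^2}M+13L^2\eta^2K\Big(\sigma^2+\frac{K^2\zeta_0^2}{T+1}\Big).$$

**Remark 2.** Take $K=\lceil8/\delta\rceil$, and let $\eta$ be a small multiple of $\min\{\delta/\tilde L,\ M\varepsilon/\sigma^2,\ \sqrt{\delta\varepsilon/(L\sigma^2)}\}$. For $\mu>0$, item 1 gives the complexity

$$\tilde O\Big(\frac{\sigma^2}{\mu M\varepsilon}+\frac{\sqrt L\,\sigma}{\mu\sqrt{\delta\varepsilon}}+\frac{\tilde L}{\mu\delta}\Big).$$

Here $\zeta_0$ enters only the logarithm, so no warm start is needed. The middle term of (1) is multiplied by $\delta^{3/2}$, and the result matches the rate of `EC-Ideal` [9, Theorem 1].

The same gain holds in the convex and non-convex cases, apart from the displayed start-up term. In the non-convex case, double momentum [11] already has a better dependence on $\varepsilon$, so we claim no record there.

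**On the proofs.** By (2), the compression errors telescope inside the window and leave only $(e_t^i-e_{t-K}^i)/K$. For a constant gradient and small errors orthogonal to it, the input of the compressor is, to first order,

$$\Big(1+\frac1K\Big)e_t^i-\frac1K\,e_{t-K}^i .$$

This is the two-tap second-order filter of Güntürk's sigma-delta quantizers [15]. Its gain is $1+2/K$, and $\rho(1+2/K)<1$ is exactly the condition $K>K_\delta$. The proofs treat the full nonlinear dynamics. The upper bounds compare the projection with a well-chosen fixed multiple of $\bar{\mathsf D}_t^i$. The lower bound rotates the error by half a turn per window.

### 4.3 On random sparsification

The compressors in Theorems 2 and 4 are built to be extremal. The obstruction also appears for a standard one.

**Proposition 6.** *Consider a client with the exact constant gradient $b=(1,\dots,1)\in\mathbb R^d$, and let $d\to\infty$ with $k/d\to p\in(0,1)$. In both cases below, for each fixed $t$, the ratio $\|r_t\|^2/\|b\|^2$ converges in probability to a constant $x_t$.*

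1. *For `ProjFL` with scaled Rand-$k$ and $K<\omega=1/p-1$, we have $x_t\ge1-K/\omega$ for all $t$.*
2. *For `ProjFL+EF` with Rand-$k$ and $K\le1/(11p)$, we have $x_t\ge1/2$ for all $t$.*

## 5 Conclusion and Discussion

The window length decides whether the projection removes the effect of heterogeneity. The thresholds are $\omega$ without error feedback and $K_\delta$ with it. Crossing them costs memory but does not lengthen the clients' messages.

At the compression level $\delta=0.01$ used in [1], exact convergence in the worst case holds precisely for $K\ge397$. The experiments of [1] use $K=3$, on shuffled data.

Three questions remain. When $K$ equals the threshold, we show that the floor is of smaller order, but not whether it vanishes. The threshold for a particular compressor, such as Top-$k$, may lie below that of its class. Finally, Proposition 6 takes $d\to\infty$ first, and leaves open the long-time behavior of Rand-$k$ in fixed dimension.

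---

Appendix A collects common tools. Appendix B treats `ProjFL`, Appendix C treats `ProjFL+EF`, and Appendix D treats Rand-$k$.

## Appendix A. Preliminaries

### A.1 Weighted norms

For a family $x=(x_t^i)$, extended by $0$ to negative times, put

$$\|x\|_\theta^2=\sum_{t=0}^T\frac{\theta_t}M\sum_i\mathbb E\|x_t^i\|^2,\qquad\bar x_t^i=\frac1K\sum_{k=1}^Kx_{t-k}^i,\qquad\ell_t=\Big(1-\frac tK\Big)_+ .$$

All second moments below are finite, by induction on $t$.

Suppose that $0<\gamma\le\frac12$ and $K\nu\le\gamma/2$. Then $(1-\nu)^{-K}\le1+\gamma$, and $\theta_t\ell_t\le\theta_t(1-\nu)^t=\theta_0$. Hence, for $1\le k\le K$ and $\alpha\in[0,1]$,

$$\|x_{\cdot-k}\|_\theta^2\le(1+\gamma)\|x\|_\theta^2,\qquad\|x-\alpha\bar x\|_\theta^2\le5\|x\|_\theta^2,\qquad\sum_t\theta_t\ell_t\le K\theta_0.\tag{3}$$

For any nonnegative sequence $(\Delta_t)$, telescoping gives

$$\sum_{t=0}^T\theta_t\big((1-\nu)\Delta_t-\Delta_{t+1}\big)\le\theta_0\Delta_0.\tag{4}$$

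Write $\hat r_t^i=P_t^i\nabla f_i(w_t)$. Since $P_t^i\bar{\mathsf D}_t^i=0$,

$$\|\hat r_t^i\|\le\|\nabla f_i(w_t)-\alpha\bar{\mathsf D}_t^i\|\qquad\text{for every }\alpha\in\mathbb R.\tag{5}$$

In the convex case, set $G=\mathbb E\,\mathcal G(w^{\rm out})$, $h^i=\nabla f_i(w^*)$ and $y_t^i=\nabla f_i(w_t)-h^i$. Co-coercivity of $\nabla f$ gives $\|\nabla f(w)\|^2\le L\,\mathcal G(w)$. Under H3, co-coercivity of each $\nabla f_i$, together with $\sum_ih^i=0$, also gives $\|y\|_\theta^2\le LG$.

The next lemma produces both positive parts.

**Lemma 7.** *Let $A,B>0$, $C\ge0$, $A'=(1+\gamma)A$ and $\alpha=\min\{1,B/A'\}$. If $X\in[0,\infty)$ satisfies*

$$X\le A\big[(1-\alpha)^2\zeta^2+\alpha^2X/B\big]+C,$$

*then $X\le(A'-B)_+\zeta^2+\frac{3C}{2\gamma}$.*

*Proof.* We have $A'\alpha\le B$ and $A'(1-\alpha)=(A'-B)_+$. Multiplying the hypothesis by $1+\gamma$ therefore gives

$$(1-\alpha+\gamma)X\le(1-\alpha)(A'-B)_+\zeta^2+\tfrac32C .$$

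Divide by $1-\alpha+\gamma$. ∎

### A.2 The hard problem

Let $m=\lfloor M/3\rfloor$ and $\tau=2m/M\in[\frac25,\frac23]$. Give $m$ clients the objective $\langle b,w\rangle$, another $m$ clients the objective $-\langle b,w\rangle$, and the remaining clients the objective $\frac L2\|w\|^2$. Choose the length of $b$ so that $\tau\|b\|^2=\zeta^2$. Then

$$f(w)=\tfrac\mu2\|w\|^2,\qquad\mu=(1-\tau)L\ge L/3,\qquad\mathcal G(w)=\mu\|w\|^2 .$$

The first $2m$ clients have constant gradients, so their directions depend on neither $\eta$ nor $w_0$.

## Appendix B. Proofs of Theorems 1 and 2

### B.1 Proof of Theorem 1

**Step 1: the variance of the directions.** Let $n_t^i=\mathsf D_t^i-\nabla f_i(w_t)$ for $t\ge0$, and let $N=\|n\|_\theta^2$. Given the past, the $n_t^i$ are centered and independent across clients, and $P_t^i$ is known. By H1 and H2,

$$N\le\sigma^2+\omega\|r\|_\theta^2\le\beta\sigma^2+\omega\|\hat r\|_\theta^2 .$$

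Since $\bar{\mathsf D}_t^i=(1-\ell_t)h^i+\bar y_t^i+\bar n_t^i$, for any deterministic $\alpha\in[0,1]$,

$$\nabla f_i(w_t)-\alpha\bar{\mathsf D}_t^i=\big[(1-\alpha+\alpha\ell_t)h^i-\alpha\bar n_t^i\big]+\big[y_t^i-\alpha\bar y_t^i\big].$$

The martingale differences $n_s^i$ are orthogonal in $L^2$ to one another and to the constant $h^i$. Also, $(1-\alpha+\alpha\ell_t)^2\le(1-\alpha)^2+\ell_t$. Young's inequality, (3) and (5) yield

$$\|\hat r\|_\theta^2\le(1+\gamma)\Big[(1-\alpha)^2\zeta^2+K\theta_0\zeta^2+(1+\gamma)\frac{\alpha^2N}K\Big]+5\Big(1+\frac1\gamma\Big)LG .$$

Lemma 7 thus applies to $N$, with $A=(1+\gamma)^2\omega$, $B=K$ and

$$C=\beta\sigma^2+\tfrac32\omega K\theta_0\zeta^2+\tfrac{15}{2\gamma}\omega LG .$$

It gives

$$N\le\big((1+\gamma)^3\omega-K\big)_+\zeta^2+\frac{2\beta\sigma^2+3\omega K\theta_0\zeta^2}\gamma+\frac{12\omega L}{\gamma^2}G.\tag{6}$$

**Step 2: descent.** With $\Delta_t=\mathbb E\|w_t-w^*\|^2$, expanding the square gives

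$$\Delta_{t+1}\le\Delta_t-\eta(2-\eta L)\,\mathbb E\,\mathcal G(w_t)+\frac{\eta^2}{M^2}\sum_i\mathbb E\|n_t^i\|^2 .$$

Since $\nu\Delta_t\le\gamma\eta\,\mathbb E\,\mathcal G(w_t)$, (4) implies

$$(2-\gamma-\eta L)\,G\le\frac{\theta_0R_0^2}\eta+\frac{\eta N}M .$$

Insert (6) and move the term in $G$ to the left. By the condition on $\eta$, the coefficient of $G$ is then at least $2(1-\gamma)\ge1$. The same condition gives $3\eta\omega/(\gamma M)\le1/L$. The stated bound follows. ∎

### B.2 Proof of Theorem 2

Let $\mathbf v_0,\dots,\mathbf v_{K+1}$ be the canonical basis of $\mathbb R^{K+2}$, and take the problem of Section A.2 with $b$ parallel to $\mathbf v_0$. Let $j(x)$ be the smallest $j\ge1$ with $x_j=0$, or $1$ if there is none. With a uniform random sign $\varsigma$, define

$$\mathcal C(x)=x+\varsigma\sqrt\omega\,\|x\|\,\mathbf v_{j(x)} .$$

This compressor satisfies H1.

Consider a client with gradient $b$; the case $-b$ is identical. We claim that any $K+1$ or fewer consecutive errors $n_s=\mathsf D_s-b$ are nonzero multiples of distinct vectors among $\mathbf v_1,\dots,\mathbf v_{K+1}$.

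The claim holds for $n_0$, since $r_0=b$. Suppose that it holds before time $t\ge1$, and let $k_t=\min\{t,K\}$. Then

$$K\bar{\mathsf D}_t=k_tb+\sum_{k=1}^{k_t}n_{t-k}.$$

The projection coefficient of $b$ on this vector is positive. Hence the nonzero coordinates of $r_t$ with index at least $1$ are exactly those used by $n_{t-1},\dots,n_{t-k_t}$. So $r_t\ne0$ and $j(r_t)$ is a different index, which proves the claim.

By Pythagoras' theorem, $x_t=\|r_t\|^2/\|b\|^2$ satisfies

$$x_0=1,\qquad x_t=\frac{\omega X_t}{k_t^2+\omega X_t},\qquad X_t=\sum_{k=1}^{k_t}x_{t-k}.\tag{7}$$

If $x_s\ge1-K/\omega$ for all $s<t$, then $\omega X_t\ge k_t(\omega-K)$, and so

$$x_t\ge\frac{\omega-K}{k_t+\omega-K}\ge1-\frac K\omega .$$

By induction, $\|n_t\|^2\ge(\omega-K)\|b\|^2$ for all $t$. Conditional independence across clients now gives

$$\mathbb E\|w_{t+1}\|^2\ge(1-\eta\mu)^2\,\mathbb E\|w_t\|^2+\frac{\eta^2\zeta^2}M(\omega-K).$$

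Taking lower limits and using $1-(1-\eta\mu)^2\le2\eta\mu$ proves item 1.

Item 1 gives the lower bound in item 2. For the upper bound, apply Theorem 1 with $\mu=\sigma=0$, and let $T\to\infty$, then $\eta\to0$, then $\gamma\to0$. ∎

## Appendix C. Proofs of Theorems 3, 4 and 5

Put $V=4\|e\|_\theta^2$ and $v_t^i=(e_t^i-e_{t-K}^i)/K$. By (3),

$$\|e-e_{\cdot-k}\|_\theta^2\le(1+\gamma)V\quad(1\le k\le K),\qquad\|v\|_\theta^2\le(1+\gamma)\frac V{K^2}.\tag{8}$$

We write $e_t,g_t,\xi_t$ for averages over clients. As in [5, 1], we use the virtual sequence $\tilde w_t=w_t-\eta e_t$. By (2), it satisfies $\tilde w_{t+1}=\tilde w_t-\eta g_t$.

**Lemma 8.** *Assume H1′ and H2.*

1. *If $\nu\le\gamma/(K_\delta+2)$, then*
$$V\le(1+\gamma)\big(K_\delta^2\|\hat r\|_\theta^2+2K_\delta\sigma^2\big).\tag{9}$$
2. *If $f$ is $L$-smooth and $\mu$-strongly convex with $\mu\ge0$, has a minimizer, and $\eta L\le\frac18$, then with $\nu=\eta\mu/2$,*
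$$\frac58G\le\frac{\theta_0R_0^2}\eta+\frac54L\eta^2V+\frac{\eta\sigma^2}M.\tag{10}$$

*Proof.* We have $u_t^i=e_t^i+\hat r_t^i+P_t^i\xi_t^i$, and the last term is conditionally centered. By H1′ and Young's inequality,

$$\mathbb E\|e_{t+1}^i\|^2\le\rho^2\big(\mathbb E\|e_t^i+\hat r_t^i\|^2+\sigma^2\big)\le\rho\,\mathbb E\|e_t^i\|^2+\frac{\rho^2}{1-\rho}\mathbb E\|\hat r_t^i\|^2+\rho^2\sigma^2 .$$

Since $e_0^i=0$, (4) gives

$$(1-\rho-\nu)\|e\|_\theta^2\le\frac{\rho^2}{1-\rho}\|\hat r\|_\theta^2+\rho^2\sigma^2 .$$

The assumption on $\nu$ reads $\nu\le\frac\gamma2(1-\rho)$, so $1-\rho-\nu\ge(1-\rho)/(1+\gamma)$. This proves (9).

For (10), let $\Delta_t=\mathbb E\|\tilde w_t-w^*\|^2$. Then

$$\Delta_{t+1}\le\Delta_t-\eta(2-\eta L)\,\mathbb E\,\mathcal G(w_t)+2\eta^2\,\mathbb E\langle\nabla f(w_t),e_t\rangle+\frac{\eta^2\sigma^2}M .$$

We use the two bounds

$$2\eta^2\langle\nabla f(w_t),e_t\rangle\le\tfrac\eta4\mathcal G(w_t)+4L\eta^3\|e_t\|^2,\qquad\nu\|\tilde w_t-w^*\|^2\le\eta\,\mathcal G(w_t)+L\eta^3\|e_t\|^2 .$$

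They give

$$\Delta_{t+1}\le(1-\nu)\Delta_t-\tfrac58\eta\,\mathbb E\,\mathcal G(w_t)+5L\eta^3\,\mathbb E\|e_t\|^2+\frac{\eta^2\sigma^2}M .$$

Conclude with (4) and Jensen's inequality. ∎

### C.1 Proof of Theorem 3

The hypotheses imply $K\nu\le\gamma^2/2$ and both conditions of Lemma 8. By (2), for $\alpha\in[0,1]$,

$$\nabla f_i(w_t)-\alpha\bar{\mathsf D}_t^i=(1-\alpha)h^i+\alpha v_t^i+z_t^i,\qquad z_t^i=y_t^i-\alpha\bar y_t^i-\alpha\bar\xi_t^i+\alpha\ell_th^i .$$

**Step 1: $v$ is almost orthogonal to $h$.** Shifting the summation index gives

$$K\sum_t\theta_tv_t^i=\sum_t\theta_t\chi_te_t^i,$$

where $|\chi_t|=|1-(1-\nu)^{-K}|\le\gamma$ for $t\le T-K$, and $\chi_t=1$ otherwise.

Since $(1-\nu)^{T+1}\le1/(1+(T+1)\nu)$, we have $\theta_T\le\nu+\frac1{T+1}$. Therefore $\sum_t\theta_t\chi_t^2\le\gamma^2+K\theta_T\le2\gamma^2$. By the Cauchy–Schwarz inequality,

$$|\langle h,v\rangle_\theta|\le\gamma\zeta\sqrt V/K .$$

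Together with (8), this gives

$$\|(1-\alpha)h+\alpha v\|_\theta^2\le(1+\gamma)^2\Big[(1-\alpha)^2\zeta^2+\frac{\alpha^2V}{K^2}\Big].\tag{11}$$

**Step 2: the compression error.** Let $A=(1+\gamma)^4K_\delta^2$ and $B=K^2$, and take $\alpha$ as in Lemma 7. Then $\alpha\le\min\{1,K^2/K_\delta^2\}$, so $\alpha^2/K\le1/K_\delta$. Using $\mathbb E\|\bar\xi_t^i\|^2\le\sigma^2/K$ and (3),

$$\|z\|_\theta^2\le3\big(5LG+\sigma^2/K_\delta+K\theta_0\zeta^2\big).$$

By (5), (9), (11) and Young's inequality,

$$V\le A\Big[(1-\alpha)^2\zeta^2+\frac{\alpha^2V}B\Big]+3K_\delta\sigma^2+\frac9{4\gamma}K_\delta^2\|z\|_\theta^2 .$$

Lemma 7 then yields

$$V\le\big((1+\gamma)^5K_\delta^2-K^2\big)_+\zeta^2+\frac{51K_\delta^2LG+13K_\delta\sigma^2+11K_\delta^2K\theta_0\zeta^2}{\gamma^2}.$$

**Step 3: conclusion.** Insert this in (10). Since $\eta LK_\delta\le\gamma/23$, the coefficient of $G$ on the right is at most $\frac54\cdot\frac{51}{529}<\frac18$. Absorb that term and multiply by $2$. The term in $K\theta_0\zeta^2$ then has coefficient at most $\frac52\cdot\frac{11}{529L}<\frac1L$, and the other terms are bounded as stated. ∎

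### C.2 Proof of Theorem 4

Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$. Set $\lambda=\exp(\mathrm i\pi/K)$, and define $c,s>0$ by

$$c^2=\frac12\Big(1-\frac K{K_\delta}\Big),\qquad s^2=\frac12\Big(1+\frac K{K_\delta}\Big).$$

For $u=(x,z)$, with the convention $0/|0|=1$, let

$$\mathcal C(u)=u-\rho\|u\|\Big(c\,\frac x{|x|},\ s\lambda\,\frac z{|z|}\Big).$$

This map is positively homogeneous, and $\|\mathcal C(u)-u\|=\rho\|u\|$. Take the problem of Section A.2 with $b$ along the first axis. By homogeneity we may assume $b=(1,0)$ and restore the factor $\|b\|$ at the end.

**Step 1: the error rotates.** Let client $i$ have gradient $b$. We show by induction that

$$e_t^i=a_t\,(c,\ s\lambda^t),\qquad0<a_{t+1}\le a_t+1\quad(t\ge0),$$

where $a_t=0$ for $t\le0$. We have $u_0^i=b$, so $e_1^i=\rho(c,s\lambda)$. For $t\ge1$, (2) and $\lambda^K=-1$ give

$$K\bar{\mathsf D}_t^i=\Big(\min\{t,K\}-c(a_t-a_{t-K}),\ -s(a_t+a_{t-K})\lambda^t\Big).$$

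The first coordinate is positive, because $a_t-a_{t-K}\le\min\{t,K\}$ and $c<1$. So this vector is a positive multiple of $(\cos\phi_t,-\lambda^t\sin\phi_t)$ for some $\phi_t\in(0,\pi/2)$, and

$$r_t^i=\big(\sin^2\phi_t,\ \lambda^t\sin\phi_t\cos\phi_t\big).$$

Thus $u_t^i=e_t^i+r_t^i$ has a positive first coordinate, and its complex coordinate is a positive multiple of $\lambda^t$. The induction follows, with $a_{t+1}=\rho\|u_t^i\|$.

Taking the inner product of $u_t^i$ with the unit vector $(c,s\lambda^t)$ gives

$$a_{t+1}\ge\rho\big(a_t+c\sin^2\phi_t+s\tan\phi_t\cos^2\phi_t\big)\ge\rho\big(a_t+\min\{c,\ s\tan\phi_t\}\big).\tag{12}$$

By reflection, a client with gradient $-b$ has error $a_t(-c,s\lambda^t)$.

**Step 2: the amplitude persists.** Suppose that $t>K$ and $a_t,a_{t-K}\ge y>0$. With $y'=a_{t-K}-y\ge0$,

$$\tan\phi_t\ge s\,\frac{2y+y'}{K+cy'}\ge s\min\Big\{\frac{2y}K,\ \frac1c\Big\}.$$

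Since $s^2/c\ge c$, (12) gives

$$a_{t+1}\ge\Lambda(y):=\rho\Big(y+\min\Big\{c,\ \frac{2s^2y}K\Big\}\Big).$$

Let $a_*=cK_\delta/2$. The map $\Lambda$ is continuous and increasing. From $1/\rho=1+2/K_\delta$ and $s^2>K/K_\delta$, we get $\Lambda(y)>y$ on $(0,a_*)$ and $\Lambda(a_*)=a_*$.

Hence, once $K+1$ consecutive terms are at least $y\in(0,a_*]$, all later terms are at least $\Lambda(y)$. Starting from $y=\min\{a_*,a_1,\dots,a_{K+1}\}$ and iterating,

$$\liminf_{t\to\infty}s\,a_t\ge s\,a_*=\tfrac14\sqrt{K_\delta^2-K^2}.\tag{13}$$

**Step 3: the iterates inherit the oscillation.** Let $W^2=\limsup_T\frac1{T+1}\sum_{t\le T}\|w_t\|^2$. We may assume $W<\infty$.

The quadratic clients share an error $e_t'$, which satisfies $\|e'_{t+1}\|\le\rho(\|e_t'\|+L\|w_t\|)$. By Minkowski's inequality, the limiting root mean square of $e'$ is at most $K_\delta LW/2$. Also $a_t\le K_\delta/2$, because $a_{t+1}\le\rho(a_t+1)$. In particular, $\|w_t\|+\|e_t\|=O(\sqrt t)$. The average error and the iterates satisfy

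$$e_t=\tau\,(0,sa_t\lambda^t)+(1-\tau)e_t',\qquad w_{t+1}-(1-\eta\mu)w_t=\eta(e_{t+1}-e_t).$$

Let $\mathcal A_T(x)$ be the average over $t\le T$ of $\lambda^{-t}$ times the complex coordinate of $x_t$. Applying it to these two identities, and using (13), gives

$$|\mathcal A_T(e)|\ge\tau sa_*-\frac{\mu K_\delta}2W-o(1),\qquad(\lambda-1+\eta\mu)\,\mathcal A_T(w)=\eta(\lambda-1)\,\mathcal A_T(e)+o(1).$$

Now $|\mathcal A_T(w)|\le W+o(1)$ and $|\lambda-1|=2\sin\frac\pi{2K}\ge\frac2K$. Therefore

$$\eta\tau sa_*\le\Big(1+\frac{\eta\mu K}2+\frac{\eta\mu K_\delta}2\Big)W\le(1+\eta LK_\delta)\,W .$$

Restoring $\|b\|^2=\zeta^2/\tau$, we obtain

$$\mu W^2\ge\tau(1-\tau)\,\frac{L\eta^2\zeta^2(K_\delta^2-K^2)}{16(1+\eta LK_\delta)^2}.$$

Since $\tau(1-\tau)\ge2/9$, item 1 follows. Item 2 follows from item 1 and from Theorem 3 with $\mu=\sigma=0$, on letting $T\to\infty$, then $\eta\to0$, then $\gamma\to0$. ∎

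### C.3 Proof of Theorem 5

Take $\gamma=1/4$. We have $K_\delta\le K/2$, $K\ge8$ and $\nu\le1/(18K)$, so (3), (8) and (9) apply. Put $H=\sum_t\theta_t\,\mathbb E\|\nabla f(w_t)\|^2$.

**Step 1: the compression error.** With $w_s=w_0$ for $s<0$, (2) gives $\nabla f_i(w_t)-\bar{\mathsf D}_t^i=v_t^i+z_t^i$, where now

$$z_t^i=\frac1K\sum_{k=1}^K\big(\nabla f_i(w_t)-\nabla f_i(w_{t-k})\big)-\bar\xi_t^i+\ell_t\big(\nabla f_i(w_0)-d^i\big).$$

By (5), $\|\hat r\|_\theta^2\le\frac54\|v\|_\theta^2+5\|z\|_\theta^2$. Insert this in (9), and use (8) and $(5/4)^3/4<1/2$. This gives

$$V\le\tfrac{25}8K^2\|z\|_\theta^2+\tfrac52K\sigma^2 .$$

For $1\le k\le K$,

$$w_t-w_{t-k}=-\eta\sum_{j=1}^{\min\{k,t\}}\big(\nabla f(w_{t-j})+\xi_{t-j}\big)+\eta(e_t-e_{t-k}).$$

By (3), (8) and the orthogonality of the noises, the squared $\theta$-norm of this difference is at most $3\eta^2(\frac54K^2H+K\sigma^2+\frac54V)$. Hence

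$$\|z\|_\theta^2\le9\eta^2\tilde L^2\Big(\tfrac54K^2H+K\sigma^2+\tfrac54V\Big)+\frac{3\sigma^2}K+3K\theta_0\zeta_0^2 .$$

Since $\frac{225}8(\eta\tilde LK)^2\le\frac25$, the coefficient of $V$ in the resulting bound on $V$ is at most $\frac12$. Absorbing it,

$$V\le K^2H+25K\big(\sigma^2+\theta_0K^2\zeta_0^2\big).\tag{14}$$

**Step 2: convex case.** Insert (14) in (10) and use $H\le LG$. The coefficient of $G$ on the right is at most $\frac54(\eta LK)^2<\frac18$. Absorbing that term and multiplying by $2$ proves item 1.

**Step 3: non-convex case.** Smoothness gives

$$-\langle\nabla f(\tilde w_t),\nabla f(w_t)\rangle\le-\tfrac12\|\nabla f(w_t)\|^2+\tfrac12L^2\eta^2\|e_t\|^2 .$$

Since $\eta L\le\frac12$, the descent lemma yields

$$\mathbb Ef(\tilde w_{t+1})\le\mathbb Ef(\tilde w_t)-\frac\eta4\mathbb E\|\nabla f(w_t)\|^2+\frac{L^2\eta^3}2\mathbb E\|e_t\|^2+\frac{L\eta^2\sigma^2}{2M}.$$

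Averaging over $t$,

$$H\le\frac{4(f(w_0)-f^*)}{\eta(T+1)}+\frac{L^2\eta^2}2V+\frac{2\eta L\sigma^2}M .$$

Insert (14). The coefficient of $H$ on the right is at most $1/162$, and absorbing that term proves item 2. ∎

## Appendix D. Proof of Proposition 6

**Step 1: the limit process.** Write $S_t=K\bar{\mathsf D}_t$ and $\psi_t=\langle b,S_t\rangle/\|S_t\|^2$, with $\psi_0=0$.

Fix $t$. The selection patterns of two distinct coordinates up to time $t$ are asymptotically independent. By Chebyshev's inequality, the empirical law of the patterns converges in probability to the law of independent Bernoulli$(p)$ variables $B_0,\dots,B_t$.

Given its pattern, each coordinate of the process is a polynomial in $\psi_0,\dots,\psi_t$ and $d/k$. By induction on $t$, empirical moments therefore converge to those of the scalar process driven by $(B_t)$ in which

$$\psi_t=\frac{\mathbb ES_t}{\mathbb ES_t^2},\qquad r_t=1-\psi_tS_t .$$

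The induction requires $\mathbb ES_t^2>0$ for $t\ge1$, which holds because $\mathbb ES_t>0$ in both cases below. With $\kappa_t=(\mathbb ES_t)^2/\mathbb ES_t^2$ and $\kappa_0=0$, we have $x_t=\mathbb Er_t^2=\mathbb Er_t=1-\kappa_t$.

**Step 2: proof of item 1.** Here $\mathsf D_t=1+(B_t/p-1)r_t$. Hence $\mathbb ES_t=k_t$ and $\operatorname{Var}S_t=\omega X_t$, in the notation of (7). So $(x_t)$ satisfies (7), and the induction of Section B.2 applies.

**Step 3: proof of item 2.** Let $q=1-p$ and $m_t=\mathbb Eu_t$. The limit process satisfies

$$e_{t+1}=(1-B_t)u_t,\qquad\mathsf D_t=\psi_tS_t+B_tu_t,\qquad S_t=k_t-e_t+e_{t-K}.$$

Let $t\ge1$, and suppose that $\psi_s\ge0$ and $\kappa_s\le\frac12$ for all $s<t$. For such $s$,

$$m_s=\sum_{j=0}^sq^{s-j}(1-\kappa_j)\ge\frac{1-q^{s+1}}{2p}.$$

A coordinate that has never been selected has $S_s=0$. By the Cauchy–Schwarz inequality, $\kappa_s\le\mathbb P(S_s\ne0)\le1-q^s\le2pm_s$. Since $\mathbb E\mathsf D_s=\kappa_s+pm_s$,

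$$0<\mathbb ES_t\le3p\sum_{s=t-k_t}^{t-1}m_s .$$

Now fix $s$ with $t-k_t\le s<t$. For $s<j<t$, the conditional mean of $e_{j+1}$ given $B_0,\dots,B_{j-1}$ equals $q(1+\psi_j)e_j$ plus a function of $B_0,\dots,B_{s-1}$. The variable $e_{t-K}$ is also such a function. So revealing $B_s$ changes the conditional mean of $S_t$ by

$$(B_s-p)\,u_s\prod_{j=s+1}^{t-1}q(1+\psi_j).$$

These increments are orthogonal, and therefore

$$\operatorname{Var}S_t\ge p\,q^{2K}\sum_{s=t-k_t}^{t-1}m_s^2\ge\frac{1-2pK}{9pK}\,(\mathbb ES_t)^2\ge(\mathbb ES_t)^2,$$

where the last step uses $pK\le1/11$. Thus $\psi_t>0$ and $\kappa_t\le\frac12$, which completes the induction. ∎
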